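# ON THE WORST-CASE ERROR OF LINEAR CLASSIFICATION PROCEDURES: A PROOF BY ONE REFLECTION

Claude

*Autonomous unpublished manuscript*

## Summary

Two categories are specified only by their distinct mean vectors and positive definite covariance matrices. Nishi (1977) determined the worst-case error probabilities of every linear procedure, and from them the minimax values of the larger error and of the expected error. These theorems are proved here at full strength from the Cauchy–Schwarz inequality and one reflection in the space of square-integrable random variables. The reflection preserves means and covariances automatically, so the worst-case errors are obtained without a duality theorem, a matrix decomposition or a covariance computation. For equal covariance matrices and equal prior probabilities, one algebraic identity replaces the original analysis of critical points.

## 1. Introduction

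An observation $x\in\mathbb R^k$ comes from one of two categories $C_1,C_2$. The distribution $F_i$ of $C_i$ may be any member of $\mathcal F(\mu_i,\Sigma_i)$, the class of distributions with mean vector $\mu_i$ and covariance matrix $\Sigma_i$. We assume throughout that $\delta=\mu_2-\mu_1\neq0$ and that $\Sigma_1,\Sigma_2$ are positive definite.

A linear procedure $\phi=(d,\theta)$, where $d\ne0$, chooses $C_1$ when $d'x\le\theta$ and $C_2$ otherwise. Under $F=(F_1,F_2)$ its error probabilities are

$$e_1(\phi,F)=F_1\{d'x>\theta\},\qquad e_2(\phi,F)=F_2\{d'x\le\theta\}. \tag{1.1}$$

For prior probabilities $\Pi=(\Pi_1,\Pi_2)$ the expected error is $e_\Pi=\Pi_1e_1+\Pi_2e_2$. We write $\Pi^0=(1/2,1/2)$, and $\inf_\phi$ always runs over linear procedures. Put

$$\sigma_i=\sqrt{d'\Sigma_i d},\qquad t_1=\frac{\theta-d'\mu_1}{\sigma_1},\qquad t_2=\frac{d'\mu_2-\theta}{\sigma_2},\qquad \Delta=2\max_{d\ne0}\frac{d'\delta}{\sigma_1+\sigma_2}. \tag{1.2}$$

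The maximum exists because $d$ may be confined to the unit sphere, and it is positive. Finally, let

$$c(t)=\begin{cases}(1+t^2)^{-1},&t>0,\\ 1,&t\le0.\end{cases} \tag{1.3}$$

The main result of Nishi [12] is the formula $\sup_F e_i=c(t_i)$, together with the minimax values of $\max(e_1,e_2)$ and $e_\Pi$ that it yields. These are Theorems 2.1–2.3 below, numbered as in [12]. Nishi's proof applies the duality theorem of Isii [6], reduces quadratic majorants of a half-space to parabolic cylinders, and minimizes over three parameters. Isii and Taga [7] also treated linear rules. Lanckriet et al. [9] later met the minimax problem for the larger error, and Huang et al. [5] the one for the expected error. These two papers rely on the sharp inequality of Marshall and Olkin [11] for convex sets; see also Bertsimas and Popescu [1].

The bound $e_i\le c(t_i)$ is Cantelli's inequality [2]. The work lies in showing that it remains sharp when the whole covariance matrix is prescribed. Two elementary ways of doing so are known.

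(i) One proves the Marshall–Olkin theorem by normalizing the covariance matrix, placing an atom at the nearest point of the set, and solving for the moments of the remaining mass. A mean lying in the set is treated separately. See Kuhn, Shafiee and Wiesemann ([8], Prop. 6.6).

(ii) One lifts a univariate example by the projection property of Popescu [13]. With the proof of that property by Yu et al. [15], this is the simplest earlier argument known to us. Given $a'\Sigma a=1$ and a variable $U$ of mean 0 and variance 1, it amounts to taking an independent centered vector $W$ with covariance matrix $\Sigma$, forming $\mu+\Sigma aU+(I-\Sigma aa')W$, and verifying

$$\Sigma aa'\Sigma+(I-\Sigma aa')\Sigma(I-aa'\Sigma)=\Sigma. \tag{1.4}$$

Both methods assemble a distribution from pieces whose moments must be made to add up. We start instead from a vector that already has the right moments, and move it by an isometry. The only fact needed is that two distinct unit vectors are exchanged by a reflection. The argument (ii) is already short, so the gain over it is smaller than the gain over [12]: the independent component, the oblique projection and the identity (1.4) all disappear.

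The theorems are Nishi's. The Cauchy–Schwarz proof of Cantelli's inequality and the extremal two-point distributions are classical. The reflection is the one familiar from Householder [4]. Orthogonal maps fixing the constant vector have been used to preserve *sample* means and covariances by Langsrud [10] and by Ting, Fienberg and Trottini [14]. What we add is the use of a reflection to prove sharpness, which we have not found elsewhere, and the proof of Theorem 3.1 by the identity (3.2).

## 2. Chebyshev-type inequalities by reflection

LEMMA 2.1. *Let $\Sigma$ be positive definite, let $a'\Sigma a=1$, and write $Y=a'(X-\mu)$. As the distribution of $X$ ranges over $\mathcal F(\mu,\Sigma)$, we have for every real $t$*

$$\sup P(Y>t)=\sup P(Y\ge t)=c(t). \tag{2.1}$$

PROOF. We always have $EY=0$ and $EY^2=1$. The upper bound is trivial for $t\le0$. For $t>0$, let $J$ be the indicator of $\{Y\ge t\}$ and $p=EJ$. By the Cauchy–Schwarz inequality,

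$$tp\le E(YJ)=E\{Y(J-p)\}\le\sqrt{p(1-p)},$$

whence $p\le c(t)$.

For the lower bound, fix $s>\max(t,0)$ and take $X$ normal with mean $\mu$ and covariance matrix $\Sigma$. Let $U$ equal $s$ on an event of probability $c(s)$, such as a tail of $Y$, and $-1/s$ elsewhere. Then $EU=0$ and $EU^2=1$.

For the inner product $\langle V,Z\rangle=E(VZ)$, the variables $Y$ and $U$ are thus unit vectors orthogonal to the constant $1$. They are distinct, since $Y$ is normal. Put $R=Y-U$ and let

$$TZ=Z-2\,\frac{\langle Z,R\rangle}{\langle R,R\rangle}\,R \tag{2.2}$$

be the reflection in the hyperplane $R^\perp$. Like every reflection, $T$ is linear and preserves inner products. We have $T1=1$ because $\langle1,R\rangle=0$, and $TY=U$ because $\langle R,R\rangle=2-2\langle Y,U\rangle=2\langle Y,R\rangle$.

Apply $T$ to each coordinate: $X^*=(TX_1,\dots,TX_k)'$. The first and second moments of $X$ are inner products among $1,X_1,\dots,X_k$, so $X^*$ has the same ones. By linearity, $a'(X^*-\mu)=TY=U$, which exceeds $t$ with probability at least $c(s)$. Now let $s\downarrow\max(t,0)$. q.e.d.

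THEOREM 2.1. *For every linear procedure $\phi=(d,\theta)$,*

$$\sup_F e_i(\phi,F)=c(t_i),\qquad i=1,2. \tag{2.3}$$

PROOF. For $C_1$ take $a=d/\sigma_1$ in Lemma 2.1; the error event is $\{Y>t_1\}$. For $C_2$ take $a=-d/\sigma_2$; the error event is $\{Y\ge t_2\}$. q.e.d.

THEOREM 2.2. *We have*

$$\inf_\phi\sup_F\max_{i=1,2}e_i(\phi,F)=\Bigl(1+\frac{\Delta^2}{4}\Bigr)^{-1}. \tag{2.4}$$

*The infimum is attained exactly when $d$ attains the maximum in* (1.2) *and*

$$\theta=\frac{\sigma_2\,d'\mu_1+\sigma_1\,d'\mu_2}{\sigma_1+\sigma_2}. \tag{2.5}$$

*If $\Sigma_1=\Sigma$ and $\Sigma_2=\alpha^2\Sigma$ with $\alpha>0$, then $\Delta^2/4=\delta'\Sigma^{-1}\delta/(1+\alpha)^2$, and the only optimal linear procedure chooses $C_1$ precisely when*

$$\Bigl(x-\frac{\alpha\mu_1+\mu_2}{1+\alpha}\Bigr)'\Sigma^{-1}\delta\le0. \tag{2.6}$$

PROOF. Since $c$ is nonincreasing, Theorem 2.1 gives $\sup_F\max_i e_i=c(\min(t_1,t_2))$. A minimum is at most a weighted mean, so

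$$\min(t_1,t_2)\le\frac{\sigma_1t_1+\sigma_2t_2}{\sigma_1+\sigma_2}=\frac{d'\delta}{\sigma_1+\sigma_2}\le\frac\Delta2. \tag{2.7}$$

Equality holds throughout exactly when $d$ is a maximizer and $t_1=t_2$. The latter condition is (2.5). As $c(t)>c(\Delta/2)$ for $t<\Delta/2$, the first two assertions follow.

In the proportional case $\sigma_2=\alpha\sigma_1$. The Cauchy–Schwarz inequality for the inner product defined by $\Sigma$ gives

$$d'\delta=d'\Sigma(\Sigma^{-1}\delta)\le\sigma_1\sqrt{\delta'\Sigma^{-1}\delta},$$

with equality exactly when $d$ is a positive multiple of $\Sigma^{-1}\delta$. This determines $\Delta$, and (2.5) then yields (2.6). q.e.d.

THEOREM 2.3. *For all prior probabilities $\Pi$,*

$$\inf_\phi\sup_F e_\Pi(\phi,F)=\min\Biggl[\Pi_1,\ \Pi_2,\ \inf_{\substack{d,\theta\\ d'\mu_1<\theta<d'\mu_2}}\ \sum_{i=1}^2\frac{\Pi_i\,d'\Sigma_id}{d'\Sigma_id+(\theta-d'\mu_i)^2}\Biggr]. \tag{2.8}$$

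PROOF. The distributions $F_1$ and $F_2$ are chosen separately, so Theorem 2.1 gives

$$\sup_F e_\Pi(\phi,F)=\Pi_1c(t_1)+\Pi_2c(t_2). \tag{2.9}$$

The procedures with $t_1,t_2>0$ contribute the last entry of (2.8). Every other procedure has some $c(t_i)=1$, so its value is at least $\min(\Pi_1,\Pi_2)$. The values $\Pi_1$ and $\Pi_2$ are approached by fixing $d$ and letting $\theta\to-\infty$ and $\theta\to+\infty$, respectively. q.e.d.

*Remark.* Formula (2.8) is (2.23) of [12], with a missing square restored in the last denominator.

## 3. Miscellanea

The proof of the main result is now complete. The two remaining theorems of [12] also have short proofs. The first was obtained there by locating the critical points of a rational function; its univariate bound is also stated by Frigyik and Gupta ([3], Sec. IV).

THEOREM 3.1. *If $\Sigma_1=\Sigma_2=\Sigma$, so that $\Delta^2=\delta'\Sigma^{-1}\delta$, then*

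$$\inf_\phi\sup_F e_{\Pi^0}(\phi,F)=\min\Bigl\{\frac12,\ \Bigl(1+\frac{\Delta^2}4\Bigr)^{-1}\Bigr\}. \tag{3.1}$$

*If moreover $\Delta>2$, the only optimal linear procedure is* (2.6) *with $\alpha=1$.*

PROOF. The left side is at most $1/2$ by Theorem 2.3. It is at most $c(\Delta/2)$ because the procedure (2.6) has $t_1=t_2=\Delta/2$.

For the lower bound, a procedure with some $t_i\le0$ has value at least $1/2$ by (2.9). Suppose therefore that $t_1,t_2>0$, and put $u=1+t_1t_2$ and $v=(t_1-t_2)^2$. Then

$$\frac1{1+t_1^2}+\frac1{1+t_2^2}=\frac{2u+v}{u^2+v}. \tag{3.2}$$

The right side is the mean of $2/u$ and $1$ with weights $u^2$ and $v$. Hence $\sup_F e_{\Pi^0}\ge\min(1/u,\,1/2)$. Since $\sigma_1=\sigma_2$, (2.7) gives $t_1+t_2\le\Delta$. Therefore $u\le1+\Delta^2/4$, with equality only if $t_1=t_2=\Delta/2$. This proves (3.1).

If $\Delta>2$, the value (3.1) is below $1/2$. An optimal procedure must then have $t_1,t_2>0$ and $u=1+\Delta^2/4$, hence $t_1=t_2=\Delta/2$. By Theorem 2.2 it is (2.6). q.e.d.

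THEOREM 3.2. *For all prior probabilities $\Pi$,*

$$\inf_\phi\sup_F e_\Pi(\phi,F)\le\Bigl(1+\frac{\Delta^2}4\Bigr)^{-1}. \tag{3.3}$$

*When $\Pi=\Pi^0$ and $\Sigma_2=\alpha^2\Sigma_1$ with $\alpha>0$, equality holds if and only if $\alpha=1$ and $\Delta\ge2$.*

PROOF. An optimal procedure of Theorem 2.2 has $t_1=t_2=\Delta/2$, so (2.9) gives (3.3). At this procedure and for $\Pi=\Pi^0$, the derivative of (2.9) with respect to $\theta$ is

$$\frac{\Delta}{2(1+\Delta^2/4)^2}\Bigl(\frac1{\sigma_2}-\frac1{\sigma_1}\Bigr).$$

If $\alpha\ne1$ this is nonzero, so a small change of $\theta$ shows that (3.3) is strict. If $\alpha=1$, apply Theorem 3.1. q.e.d.

*Remarks.* (i) The condition for equality appears in [12] with $\Delta>2$. The case $\Delta=2$ must be included, since for $\alpha=1$ and $\Pi=\Pi^0$ both sides of (3.3) then equal $1/2$.

(ii) Applying Theorem 3.1 to $n$ stacked observations from one category replaces $\Delta^2$ by $n\Delta^2$, as in Corollary 3.1 of [12]. The supremum then runs over all joint distributions of *uncorrelated* observations with the given moments. For independent observations this argument gives only an upper bound, and we claim no more.
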